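\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[section]{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Qb}{\overline{Q}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\vect}{vec}

\begin{document}
\title{A Short Proof of the Quantum Interior Point Bounds\\ for LPs and SDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kerenidis and Prakash that a quantum interior point
method finds $\epsilon$-optimal $\xi$-approximate solutions in time
$\Ot(n^{2.5}\xi^{-2}\mu\kappa^3\log(1/\epsilon))$ for SDPs and
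$\Ot(n^{1.5}\xi^{-2}\mu\kappa^3\log(1/\epsilon))$ for LPs. We take an orthogonal projection $Q$
as the search direction and update both the primal and the dual matrix from one unbiased estimate
of it. Convergence follows from the identity $(I-Q)(I+Q)=I-Q^2$, which holds equally for the
estimate, and the loss of feasibility is a martingale. The proof needs no quantum linear system
solver, and it gives both bounds with $\xi^{-1}$ in place of $\xi^{-2}$.
\end{abstract}

\section{Introduction}

Semidefinite programs (SDPs) are a basic tool of convex optimization. Given a vector $c\in\R^m$
and symmetric matrices $A^{(1)},\dots,A^{(m)},B\in\R^{n\times n}$, the primal and dual programs are
\[
\min_{x\in\R^m}\Big\{c^Tx \;\Big|\; S=\sum_k x_kA^{(k)}-B\succeq0\Big\},\qquad
\max_{Y\succeq0}\big\{\Tr(BY)\;\big|\;\Tr(A^{(k)}Y)=c_k\big\}.
\]
Diagonal matrices give linear programs (LPs). A short-step interior point method brings the
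duality gap $\Tr(SY)$ below $\epsilon$ in $O(\sqrt n\log(n/\epsilon))$ Newton steps.

Kerenidis and Prakash \cite{KP18} proposed to compute these steps with a quantum linear system
solver followed by tomography, with the data held in a quantum random access memory (QRAM). Their
main result is Theorem~7.9 of \cite{KP18}, together with its LP case, Theorem~7.10. It gives a
positive definite pair with gap at most $\epsilon$ that is feasible for data within $\xi$ of the
input. For SDPs and relative error, the running time is
\begin{equation}\label{eq:headline}
\Ot\Big(\frac{n^{2.5}}{\xi^2}\,\mu\kappa^3\log(1/\epsilon)\Big),
\end{equation}
where $\mu$ bounds the normalizations of certain block encodings and $\kappa$ bounds the condition
numbers of the intermediate matrices. Their argument block-encodes a factorization of the Newton
matrix, recovers the norm, magnitudes and signs of the solution separately, and carries the errors
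through a perturbation analysis of the Newton step. The cancellation of errors between iterations,
Claim~7.8, is not proved there. In addition, that Newton system need not have a symmetric solution
\cite{ANTZ23,HJSTZ22}, so the algorithm must be modified in some way.

Augustino, Nannicini, Terlaky and Zuluaga \cite{ANTZ23} obtained convergent methods by analyzing
inexact solutions of symmetrized Newton systems. Huang, Jiang, Song, Tao and Zhang \cite{HJSTZ22}
used a robust barrier framework, and Wu, Sampourmahani, Mohammadisiahroudi and Terlaky
\cite{WSMT24} analyzed an inexact logarithmic barrier method for LPs. These papers obtain exactly
feasible solutions, with running times of other forms. Each has to control the effect of
tomography errors on the distance to the central path.

\subsection{Our techniques and results}

We prove the bounds of \cite{KP18} for SDPs and LPs, for relative and absolute error, in the same
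input model and with $\xi^{-1}$ in place of $\xi^{-2}$. The precise statements are
Theorems~\ref{thm:kp} and~\ref{thm:lp}. We change the search direction and the tomography, so the
intermediate matrices in the bounds are those formed at the iterates of our algorithm.

The main simplification is that no perturbation analysis is needed. After scaling, our Newton step
leads to the pair $(I-Q,I+Q)$, where $Q$ is an orthogonal projection of a known matrix. We put
\emph{the same estimate} of $Q$ in both places. The two matrices still commute, and the proof for
exact steps applies unchanged. The whole error goes into the linear constraints, where the theorem
allows it. It enters them linearly, so for an unbiased estimate the errors add up as a martingale.
Finally, projecting a known vector requires neither a linear system solver nor norm estimation.

Most of the ingredients are known. The exact step and its quadratic convergence are the method of
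approximate centers of Roos and Vial \cite{RV92}, extended to SDPs by He, de~Klerk, Roos and
Terlaky \cite{HKRT97}. The method of \cite{WSMT24} starts from the same step. Bellavia, Gondzio
and Porcelli \cite{BGP19} move inexactness into feasibility, and Permenter \cite{P20} updates both
variables from a single direction at the expense of the linear constraints. A constraint matrix
scaled by a Kronecker square is block-encoded in \cite{HJSTZ22}. Tomography with
$\Ot(d/\delta)$ queries is due to van Apeldoorn, Cornelissen, Gily\'en and Nannicini
\cite{ACGN23}. Our procedure is a stripped-down form of the unbiased tomography with refinement of
Chen, Gily\'en and de~Wolf \cite{CGW24}, and we prove what we need of it. Our contribution is to
combine these ideas so that the error analysis disappears, and to show that the resulting cost is
within the bound of \cite{KP18}.

Sections~\ref{sec:prelim} and~\ref{sec:block} state the general tools that we cite.
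Section~\ref{sec:tom} treats tomography. Section~\ref{sec:classical} defines the step and
Section~\ref{sec:approx} analyzes it. Section~\ref{sec:quantum} gives the quantum algorithm and its
running time.

\section{Preliminaries}\label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius
norm, and $X\oplus Z$ for a block diagonal matrix. The condition number $\kappa(X)$ is the ratio
of the largest to the smallest nonzero singular value. The vector $\vect(X)$ lists $X$ row by row,
so that $\vect(PXZ^T)=(P\otimes Z)\vect(X)$.

Running time counts gates, QRAM operations and arithmetic operations. The notation $\Ot$ hides
factors polylogarithmic in the dimension, the number of iterations, the inverse precision, and the
norms and condition numbers involved. ``With high probability'' means with probability
$1-1/\poly(n)$.

Products, inverses and Cholesky factors of $n\times n$ matrices take classical time $O(n^\omega)$,
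where $\omega<2.5$. If $X\succeq0$ and $k\ge\log_2n$, then
$\norm X\le(\Tr X^k)^{1/k}\le2\norm X$. When an algorithm below needs a spectral norm, it uses this
upper estimate, which takes time $\Ot(n^\omega)$ and affects only constants.

We use Azuma's inequality for vectors.

\begin{fact}[{\cite[Theorem 3.5]{P94}}]\label{fact:azuma}
Let $D_1,\dots,D_N$ be martingale differences in a Euclidean space, with
$\norm{D_k}\le b/(\ell\sqrt N)$ for all $k$, where $b,\ell>0$. Then
$\Pr[\,\norm{\sum_kD_k}>b\,]\le2e^{-\ell^2/2}$.
\end{fact}

\section{Block encodings and QRAM data structures}\label{sec:block}

An \emph{$\alpha$-encoding} of a real matrix or column vector $W$ is a unitary circuit whose top
left block is $W/\alpha$. A call to an encoding may be controlled or inverted. We use the following
standard operations. Part~1 is from \cite{KP16}. All four are in \cite{GSLW19}, as Lemmas~50, 52
and~53 and Theorems~30 and~31 of the arXiv version.

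\begin{fact}\label{fact:block}\leavevmode
\begin{enumerate}
\item \emph{Storage.} After $W$ is stored in QRAM, at cost $\Ot(1)$ per entry, it has an
$\alpha$-encoding running in time $\Ot(1)$ for any $\alpha\ge\norm W_F$.
\item \emph{Arithmetic.} One call each to an $\alpha$-encoding of $W$ and an $\alpha'$-encoding of
$W'$ gives an $\alpha\alpha'$-encoding of $WW'$ or $W\otimes W'$, or an
$(\alpha+\alpha')$-encoding of $W-W'$.
\item \emph{Amplification.} If $\norm W\le\beta$, then $\Ot(1+\alpha/\beta)$ calls to an
$\alpha$-encoding of $W$ give a $2\beta$-encoding of $W$.
\item \emph{Projection.} If the nonzero singular values of $W$ are at least $\beta$, then
$\Ot(\alpha/\beta)$ calls to an $\alpha$-encoding of $W$ give a $1$-encoding of the orthogonal
projector onto the range of $W$.
\end{enumerate}
There are $\Ot(1)$ further gates per call. The blocks are obtained to any error $\eta>0$ in spectral
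norm, with an overhead polylogarithmic in $1/\eta$.
\end{fact}

As usual, we may analyze these circuits as if they were exact. Each is within $O(\sqrt\eta)$ of an
exact encoding,\footnote{With a spare ancilla, the first block column consists of a block $X$ above
$J(I-X^*X)^{1/2}$, where $J$ is an isometry. Replacing $X$ by a contraction within $\eta$ of it
gives an isometry within $O(\sqrt\eta)$ of this column. The two isometries differ by a unitary
within $O(\sqrt\eta)$ of $I$.}
errors add over calls, and we nest the constructions to constant depth. A polylogarithmic overhead
therefore puts the whole run within total variation distance $1/\poly(n)$ of the ideal one.

Let $\A\in\R^{m\times n^2}$ have rows $\vect(A^{(k)})^T$. As in \cite{KP18}, the rows are linearly
independent, and the stored input provides a $\mu(\A)$-encoding of $\A^T$ in time $\Ot(1)$. One can
always take $\mu(\A)=\norm\A_F$, and our proof applies to any other available normalization. Let
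$\sigma>0$ be the smallest singular value of $\A$. We take $\sigma$ to be known within a constant
factor, as one does with the condition number in a quantum linear system solver.\footnote{It can
also be computed. Apply singular value estimation \cite{KP16} to $\Ot(m)$ random basis vectors of
$\R^m$, and halve the additive error until it is small compared with the least value seen. This
takes time $\Ot(m\mu(\A)/\sigma)$, which is within our bound for one iteration.}

\section{Tomography for block-encoded vectors}\label{sec:tom}

Interfering a vector with the uniform superposition gives an unbiased estimate of it, including its
signs and its length. We apply this repeatedly to the current residual.

\begin{algorithm}[H]
\caption{Unbiased tomography.}\label{alg:tom}
\textbf{Require:} A $1$-encoding of $v\in\R^d$ running in time $t$, a precision $\delta\in(0,1]$,
an integer $\ell\ge1$.

\smallskip
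Set $N=64d\ell^2$ and $w=0$. Perform the following \emph{round} for $\beta=1,\frac12,\frac14,\dots$,
and output $w$ after the first round with $\beta\le\delta$.
\begin{enumerate}
\item Store $w$ in QRAM and build a $2\beta$-encoding $U$ of $u=v-w$.
\item For $k\in[N]$, prepare
$\frac1{\sqrt2}\big(\ket0U\ket0+\ket1\frac1{\sqrt d}\sum_{j\in[d]}\ket j\big)$, apply a Hadamard
gate to the first qubit, and measure. If the outcome is $(b,j)$ with $j\in[d]$, set
$X_k=(-1)^b\,2\beta\sqrt d\,e_j$. Otherwise set $X_k=0$.
\item Replace $w$ by $w+\frac1N\sum_kX_k$.
\end{enumerate}
\end{algorithm}

Say that a round \emph{fails} if it ends with $\norm{v-w}>\beta/2$. Since $\norm v\le1$, every round
up to and including the first failure starts with $\norm{v-w}\le\beta$.

\begin{lemma}\label{lem:tom}
Suppose that a round starts with $\norm{v-w}\le\beta$, and condition on the past. At its end, $w-v$
is a sum of $N$ independent vectors of mean zero and norm at most $\beta/(2\ell\sqrt N)$. The round
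fails with probability at most $2e^{-\ell^2/2}$ and takes time $\Ot(d\ell^2t/\beta)$.
\end{lemma}

\begin{proof}
As $\norm w\le2$, Fact~\ref{fact:block} gives a $3$-encoding of $u$ and amplifies it to $U$ with
$\Ot(1/\beta)$ calls. This proves the time bound. The outcome $(b,j)$ has probability
$\frac14\big(\frac{u_j}{2\beta}+\frac{(-1)^b}{\sqrt d}\big)^2$. The values for $b=0$ and $b=1$
differ by $u_j/(2\beta\sqrt d)$, so $\mathbb E X_k=u$. The new error is $\sum_k(X_k-u)/N$, and each
term has norm at most $4\beta\sqrt d/N=\beta/(2\ell\sqrt N)$. Fact~\ref{fact:azuma} bounds the
probability of failure.
\end{proof}

\section{The classical interior point method}\label{sec:classical}

\subsection{Feasible pairs and the central path}

Let $n\ge2$, let $L\ne0$ be the span of the $A^{(k)}$, and let $L^\perp$ be its orthogonal
complement among the symmetric matrices. Fix a dual feasible matrix $C$. The linear constraints of
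the two programs then read $(S,Y)\in(L-B,L^\perp+C)$.

The central path consists of the feasible pairs with $SY=\nu I$. For $S\succ0$ and
$Y=GG^T\succ0$, we measure the distance to it by
\[
\dist(S,Y,\nu)^2=\Tr\big[(I-SY/\nu)^2\big]=\norm{I-G^TSG/\nu}_F^2 .
\]
The two expressions agree because $G^TSG$ is symmetric and similar to $SY$. This is the distance
used in \cite{KP18}. As in that paper, we start from a given strictly feasible pair with
$\dist(S_1,Y_1,\nu_1)\le0.1$ and $\nu_1\le\poly(n)$.

\subsection{The Newton step as a projection}

Let $\theta=0.1/\sqrt n$. Given $(S,Y,\nu)$ and the Cholesky factorization $Y=GG^T$, put
\begin{equation}\label{eq:direction}
\nu'=\frac{\nu}{1+\theta},\qquad R=I-\frac{G^TSG}{\nu'},\qquad
Q=\text{the component of $R$ orthogonal to }G^TLG .
\end{equation}
The matrix $Q$ is symmetric. Given a symmetric estimate $\Qb$ of $Q$, the next iterate is
\begin{equation}\label{eq:update}
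S'=\nu'G^{-T}(I-\Qb)G^{-1},\qquad Y'=G(I+\Qb)G^T .
\end{equation}
When $\Qb=Q$, the increments solve $dS\,Y+\nu'Y^{-1}dY=\nu'I-SY$. This is the Newton equation of
\cite{KP18} with the coefficient $S$ of $dY$ replaced by $\nu'Y^{-1}$.

\section{Analysis of the approximate interior point method}\label{sec:approx}

The next theorem is the whole convergence analysis. Write $\lambda=\max(1,\norm S,\norm Y)$.

\begin{theorem}\label{thm:step}
Let $S,Y\succ0$ and $\dist(S,Y,\nu)\le0.1$. Then $\norm R_F\le0.21$. If $\Qb=Q+E$ with $E$
symmetric and $\norm E_F\le0.1$, then:
\begin{enumerate}
\item $0\prec S'\preceq2S$ and $0\prec Y'\preceq2Y$.
\item $\dist(S',Y',\nu')\le0.1$ and $\Tr(S'Y')\le n\nu'$.
\item If $(S,Y)\in(L-B,L^\perp+C)$ for some symmetric $B,C$, then $(S',Y')\in(L-B',L^\perp+C')$
with $B'\oplus C'=B\oplus C+\Phi(E)$. Here $\Phi(X)=\nu'G^{-T}XG^{-1}\oplus GXG^T$, and
$\norm{\Phi(X)}_F\le2\lambda\norm X_F$ for all $X$.
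\end{enumerate}
\end{theorem}

\begin{proof}
Since $R=(1+\theta)(I-G^TSG/\nu)-\theta I$, we have $\norm R_F\le0.11+0.1$. A projection does not
increase the norm, so $\norm{\Qb}_F\le0.31$. Part~1 follows by comparing \eqref{eq:update} with
\begin{equation}\label{eq:old}
S=\nu'G^{-T}(I-R)G^{-1},\qquad Y=GG^T .
\end{equation}
For part~2, multiply the two matrices in \eqref{eq:update}:
\[
S'Y'/\nu'=G^{-T}\big(I-\Qb^2\big)G^T .
\]
Hence $\Tr(S'Y')\le n\nu'$ and $\dist(S',Y',\nu')=\norm{\Qb^2}_F\le0.31^2<0.1$.

For part~3, subtract \eqref{eq:old} from \eqref{eq:update}:
\[
S'-S=\nu'G^{-T}(R-Q)G^{-1}-\nu'G^{-T}EG^{-1},\qquad Y'-Y=GQG^T+GEG^T .
\]
The first terms lie in $L$ and $L^\perp$ respectively, because $R-Q\in G^TLG$ and $Q\perp G^TLG$.
Finally, \eqref{eq:old} gives $S\succeq0.79\,\nu'Y^{-1}$. The two blocks of $\Phi(X)$ therefore have
Frobenius norms at most $\lambda\norm X_F/0.79$ and $\lambda\norm X_F$.
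\end{proof}

This theorem takes the place of Theorem~6.1 of \cite{KP18}. That statement needs a correction,
because its error tolerance does not shrink with $\nu$. At $Y=I$ and $S=\nu I$ with $\nu<\xi/2$, it
permits the error $-\xi e_1e_1^T$ in $dS$, which destroys positivity.

\section{The quantum interior point method}\label{sec:quantum}

\subsection{Encoding the Newton direction}

\begin{lemma}\label{lem:encode}
Let $S,Y\succ0$ and $\dist(S,Y,\nu)\le0.1$, and let $G^T$ and $\vect(R)$ be stored in QRAM. Then
$\vect(Q)$ has a $1$-encoding running in time $\Ot\big(\kappa(Y)(\mu(\A)/\sigma+\sqrt n)\big)$.
\end{lemma}

\begin{proof}
We use Fact~\ref{fact:block}. Projection applied to $\A^T$ gives a $1$-encoding of the projector
$\Pi$ onto $\vect(L)$ in time $\Ot(\mu(\A)/\sigma)$. As $\norm G_F\le\sqrt n\norm G$, amplification
gives a $2\norm G$-encoding of $G^T$ in time $\Ot(\sqrt n)$. Together they give a
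$4\norm Y$-encoding of
\[
W=(G^T\otimes G^T)\,\Pi .
\]
The range of $W$ is $\vect(G^TLG)$, and its nonzero singular values are at least
$1/\norm{Y^{-1}}$. So $\Ot(\kappa(Y))$ calls give a $1$-encoding of the projector $\Pi'$ onto this
range. Now $\vect(Q)=(I-\Pi')\vect(R)$, and we multiply a $2$-encoding of $I-\Pi'$ by a
$\frac12$-encoding of $\vect(R)$.
\end{proof}

\subsection{A quantum interior point method for SDPs}

\begin{algorithm}[H]
\caption{Quantum interior point method.}\label{alg:ipm}
\textbf{Require:} $\A$ in QRAM, a starting point $(S,Y,\nu)=(S_1,Y_1,\nu_1)$, and
$\epsilon,\tau\in(0,1]$.

\smallskip
Let $T$ be the least positive integer with $n\nu_1(1+\theta)^{-T}\le\epsilon$. Repeat the following
$T$ times, and output $(S,Y)$.
\begin{enumerate}
\item Compute $G$, $\nu'$ and $R$ classically by \eqref{eq:direction}. Store $G^T$ and $\vect(R)$
in QRAM.
\item Run Algorithm~\ref{alg:tom} on the encoding of $\vect(Q)$, with $\delta=\tau/(5\lambda)$ and
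with $\ell$ as chosen below. Let $\Qb$ be the symmetric part of the output.
\item Replace $(S,Y,\nu)$ by $(S',Y',\nu')$, computed classically by \eqref{eq:update}.
\end{enumerate}
\end{algorithm}

A subscript $i$ denotes the value of a quantity in iteration $i$. Put
\[
H=\lambda\,\kappa(Y)\Big(\frac{\mu(\A)}{\sigma}+\sqrt n\Big).
\]

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:ipm} makes $T=O(\sqrt n\log(n/\epsilon))$ iterations. With high probability it
runs in time $\Ot\big(\frac{n^2}{\tau}\sum_{i\in[T]}H_i\big)$ and outputs a positive definite pair
$(S,Y)\in(L-B',L^\perp+C')$ with
\[
\Tr(SY)\le\epsilon,\qquad\norm{B\oplus C-B'\oplus C'}_F\le\tau\sqrt T .
\]
\end{theorem}

\begin{proof}
Until a round of tomography fails, the errors $E_i=\Qb_i-Q_i$ satisfy
$\norm{E_i}_F\le\delta_i/2\le0.1$, so Theorem~\ref{thm:step} applies by induction. In particular
$\lambda_i\le2^i\lambda_1$, so the number of rounds up to the first failure is at most a fixed
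$r=O(T^2+T\log(\lambda_1/\tau))$. Choose $\ell=\Theta(\sqrt{\log(nr)})$ such that
$2(r+1)e^{-\ell^2/2}\le1/\poly(n)$. By Lemma~\ref{lem:tom}, with high probability no round fails.
In that case the output is positive definite, its gap is at most $\epsilon$, and
\[
B'\oplus C'-B\oplus C=\sum_{i\in[T]}\Phi_i(E_i).
\]

Apply Lemma~\ref{lem:tom} to the last round of iteration $i$. Symmetrization and $\Phi_i$ are linear
maps fixed before this round. So, conditioned on the past, $\Phi_i(E_i)$ is a sum of $N$
independent terms of mean zero and norm at most
\[
2\lambda_i\cdot\frac{\delta_i}{2\ell\sqrt N}\le\frac{\tau}{\ell\sqrt N}.
\]
List these $TN$ terms in order, taking all terms after a failed round to be zero. They are
martingale differences. By Fact~\ref{fact:azuma}, their sum has norm at most $\tau\sqrt T$ except
with probability $2e^{-\ell^2/2}$.

By Lemmas~\ref{lem:tom} and~\ref{lem:encode} with $d=n^2$, the rounds of iteration $i$ take total
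time $\Ot(n^2H_i/\tau)$. This covers the classical cost $\Ot(n^\omega)$, since $H_i\ge\sqrt n$.
\end{proof}

\subsection{The running time in terms of the Newton matrix}

It remains to compare $H$ with the parameters of \cite{KP18}. Up to the order of the coordinates,
their Newton matrix is $M=M_1M_2$, and their three auxiliary matrices are
\[
M_1=(I\otimes Y)\oplus I_m,\qquad
M_2=\begin{pmatrix}\A^T&S\otimes Y^{-1}\\0&\A\end{pmatrix},\qquad
M_3=\A^T\oplus I_{n^2}.
\]
Their running time is stated in terms of
\[
K=\big(\mu(M_1)+\mu(M_2)+\mu(M_3)\big)\,\kappa(M_3M^{-1})\,\kappa(Y\oplus Y^{-1})^2,
\]
where $\mu(M_j)$ is the normalization of their encoding of $M_j$. They take
$\mu(M_2)=\norm{M_2}_F$. Their encoding of $M_3$ comes from the stored input and is also an encoding
of its top left block $\A^T$, so we may take $\mu(\A)\le\mu(M_3)$.

\begin{lemma}\label{lem:compare}
$H\le K$ for all $S,Y\succ0$.
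\end{lemma}

\begin{proof}
Write $s=\norm S$, $y=\norm Y$, $z=\norm{Y^{-1}}$ and $\rho=\max(y,z)\ge1$. Then $\kappa(Y)=yz$ and
$\kappa(Y\oplus Y^{-1})=\rho^2$. On $L\times\R^{n\times n}$, consider the map
\[
F(U,V)=\big(UY+SV,\ \A\vect(V)\big).
\]
It is invertible, since $F(U,V)=0$ gives $0=\Tr(UV)=-\norm{S^{-1/2}UY^{1/2}}_F^2$ and hence
$U=V=0$. As $M=FM_3$, we have $M_3M^{-1}=F^{-1}$. So $\kappa(M_3M^{-1})=h/g$, where $h$ and $g$ are
the largest and smallest singular values of $F$. We bound them with test vectors.
\begin{enumerate}
\item The vectors $(0,V)$ give $h\ge s$, and the vectors $(U,0)$ give $h\ge1/z$. Hence
$\lambda=\max(1,s,y)\le\rho^2h$.
\item The adjoint of $F$ sends $(0,x)$ to $(0,\A^Tx)$. Hence $g\le\sigma$.
\item Let $V=(u_1u_2^T-u_2u_1^T)/\sqrt2$, where $u_1,u_2$ are orthonormal eigenvectors for the two
smallest eigenvalues of $S$. As $V$ is antisymmetric, $\A\vect(V)=0$, and so
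$g\le\norm{SV}_F\le\norm S_F/\sqrt n$. Hence
$\norm{M_2}_F\ge\norm S_F\norm{Y^{-1}}_F\ge gz\sqrt n$.
\end{enumerate}
Combining the three bounds,
\[
H=\lambda\Big(\frac{yz\,\mu(\A)}{\sigma}+yz\sqrt n\Big)
\le\rho^2h\cdot\frac{\rho^2\mu(M_3)+\rho\norm{M_2}_F}{g}\le K.\qedhere
\]
\end{proof}

We can now state the theorem of Kerenidis and Prakash.

\begin{theorem}\label{thm:kp}
Let $\epsilon,\xi\in(0,1]$. In $T=O(\sqrt n\log(n/\epsilon))$ iterations, Algorithm~\ref{alg:ipm}
finds with high probability a positive definite pair $(S,Y)\in(L-B',L^\perp+C')$ with
$\Tr(SY)\le\epsilon$ and either of the following guarantees.
\begin{enumerate}
\item If $\norm{B\oplus C}_F>\sqrt T$, then
$\norm{B\oplus C-B'\oplus C'}_F\le\xi\norm{B\oplus C}_F$, in time
$\Ot\big(\frac{n^2}{\xi}\sum_{i\in[T]}K_i\big)$.
\item $\norm{B\oplus C-B'\oplus C'}_F\le\xi$, in time
$\Ot\big(\frac{n^2\sqrt T}{\xi}\sum_{i\in[T]}K_i\big)$.
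\end{enumerate}
\end{theorem}

\begin{proof}
Take $\tau=\xi$ or $\tau=\xi/\sqrt T$ in Theorem~\ref{thm:main}, and apply Lemma~\ref{lem:compare}.
\end{proof}

In \cite{KP18} the factors in front of the two sums are, up to logarithms, $n^2/\xi^2$ and
$n^{2.5}/\xi^2$. Ours are $n^2/\xi$ and $n^{2.25}/\xi$. Bounding each $K_i$ by $O(\mu\kappa^3)$ in
part~1 gives \eqref{eq:headline}. As in \cite{KP18}, the condition numbers may grow as $\epsilon$
decreases, so the bound alone does not establish a speedup.

\paragraph{Normalized matrices.}
The estimate $\mu\le\sqrt2\,n$ in \cite{KP18} refers to matrices of spectral norm one. The
comparison also holds with that convention. Having $\norm{M_3}=1$ means $\norm\A\le1$, which a
common rescaling of the $A^{(k)}$ and $c$ achieves without changing $L$, $B$ or $C$. Then
$H\le2K$ even if $\mu(M_2)$ is replaced by $\norm{M_2}_F/\norm{M_2}\le\sqrt2\,n$. Indeed,
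$\norm{M_2}\le1+sz\le1+hz$, so the only further inequality needed is
\[
\lambda yz^2\sqrt n\le\rho^4\norm{M_2}_F/g .
\]
If $\lambda\le\rho$, it follows from item~3 above. Otherwise $\lambda=s$, and it follows from
$g\le\sigma\le1$ and $\norm{M_2}_F\ge s\norm{Y^{-1}}_F\ge s\sqrt n/y$.

\subsection{Linear programs}

For an LP we identify diagonal matrices with vectors in $\R^n$. Thus $\A$ is $m\times n$, and $K$
is defined using $M_1=Y\oplus I_m$, $M_3=\A^T\oplus I_n$, and the block $SY^{-1}$ in $M_2$.

\begin{theorem}\label{thm:lp}
For LPs, the two guarantees of Theorem~\ref{thm:kp} are achieved in time
$\Ot\big(\frac n\xi\sum_{i\in[T]}K_i\big)$ and
$\Ot\big(\frac{n\sqrt T}{\xi}\sum_{i\in[T]}K_i\big)$ respectively.
\end{theorem}

\begin{proof}
The matrices $G=Y^{1/2}$, $R$ and $Q$ are diagonal. Tomography therefore takes place in dimension
$d=n$, and the classical work is $\Ot(n)$ per iteration. In Lemma~\ref{lem:encode} we now have
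$W=Y\Pi$. A QRAM lookup and a controlled rotation give a $\norm Y$-encoding of the diagonal matrix
$Y$ in time $\Ot(1)$, so the term $\sqrt n$ disappears. The proof of Theorem~\ref{thm:main} gives
time $\Ot(\frac n\tau\sum_iH_i)$ with $H=\lambda\kappa(Y)\mu(\A)/\sigma$. Items~1 and~2 in the proof
of Lemma~\ref{lem:compare} hold with $U,V$ diagonal, and they give $H\le K$. Take $\tau=\xi$ or
$\tau=\xi/\sqrt T$.
\end{proof}

\end{document}
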